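# The Sharp Local Complexity of a Safeguarded FR-CD Algorithm for Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The worst-case local rate of the hybrid Fletcher-Reeves (FR) and conjugate descent (CD) algorithm of Deepho et al. is determined. Let $\lambda\in(0,1]$ be its safeguard parameter, and let the strong Wolfe parameter be at most a small absolute multiple of $\lambda^2$. Suppose the iterates converge to a minimizer of a $C^2$ function at which the Hessian is positive definite with condition number at most $\kappa$. Then the asymptotic number of iterations per digit, in the worst case over all dimensions, has exact order $\lambda^{-2}+\lambda\kappa$. The best $\lambda$ therefore gives the order $\kappa^{2/3}$. The lower bound is attained with exact line searches on smooth strongly convex functions. Under the same assumptions, replacing one maximum in the safeguard by a Euclidean norm gives the upper bound $O(\sqrt\kappa+\lambda\kappa)$.

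**Keywords:** Unconstrained optimization, Conjugate gradient method, Trust region property, Rate of convergence.

**2020 Mathematics subject classification:** 65K10, 90C52, 90C60.

## 1. INTRODUCTION

We are concerned with the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is smooth and $g=\nabla f$. For large $n$, it is often solved by a nonlinear conjugate gradient (CG) method, which stores only a few vectors. The iterates are
$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\tag{1.2}$$
and the classical directions are $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$, with $g_k=g(x_k)$. The FR [12] and CD [11] parameters are
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{CD}=\frac{\|g_k\|^2}{-d_{k-1}^Tg_{k-1}}.$$

Many recent methods alter such formulas to enforce the sufficient descent and trust region properties
$$g_k^Td_k\le-c\|g_k\|^2,\qquad \|d_k\|\le C\|g_k\|.\tag{1.3}$$
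Deepho et al. [10] did this for an FR-CD hybrid, using a denominator that is kept above $\lambda\|d_{k-1}\|\|g_k\|$; see also [1, 9]. They deduced $g_k\to0$ from (1.3) and supported the efficiency of the method by experiments. Steepest descent also satisfies (1.3), so these inequalities cannot explain any advantage over it.

We measure efficiency at a minimizer $x^*$ by
$$\rho=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k},$$
and call $1/\log(1/\rho)$ the number of iterations per digit. For a Hessian with condition number $\kappa$, its worst-case order is $\kappa$ for steepest descent [2]. The Chebyshev bound for linear CG has order $\sqrt\kappa$.

Cohen [4] proved $n$-step quadratic convergence for CG methods restarted every $n$ steps. Crowder and Wolfe [5] and Powell [17] showed that convergence can be merely linear without restarts. Powell [18] observed that FR can keep a direction almost orthogonal to the gradient forever, even on $\|x\|^2$. Das Gupta et al. [6] obtained nonasymptotic bounds for classical CG methods, none better than that of steepest descent. Karimi and Vavasis [15] obtained acceleration by switching to accelerated gradient steps. For exact line searches, de Klerk et al. [8] bounded the rate of every method with an angle condition; see also [6, Corollary 1.1]. Their result gives $O(\kappa/\lambda^2)$ iterations per digit for the algorithm of [10], and we know of no better published bound for it.

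In this paper we show that the true worst-case order is
$$\lambda^{-2}+\lambda\kappa.$$
This holds for $0<\lambda\le1$, for runs converging to a nondegenerate minimizer of a $C^2$ function, and for strong Wolfe steps with $\sigma\le c_0\lambda^2$, where $c_0$ is an absolute constant. With $\lambda=\kappa^{-1/3}$, the algorithm thus needs $O(\kappa^{2/3})$ iterations per digit, without restarts and wherever the run began. Its two parent methods admit no bound in terms of $\kappa$ alone. No $\lambda\in(0,1]$ improves the exponent $2/3$, but a small change in the safeguard lowers it to $1/2$.

Section 2 recalls the algorithm and proves the upper bounds. Section 3 constructs examples that attain the bound for the original algorithm.

## 2. ALGORITHM AND THEORETICAL RESULTS

The algorithm of [10] consists of (1.2), $d_0=-g_0$ and
$$d_k=-(1+t_kr_k)g_k+(1-r_k)\frac{\|g_k\|^2}{w_k}d_{k-1},\qquad r_k=\frac{g_k^Td_{k-1}}{w_k},\tag{2.1}$$
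where
$$w_k=\max\{\lambda\|d_{k-1}\|\|g_k\|,\ -d_{k-1}^Tg_{k-1},\ \|g_{k-1}\|^2\}.\tag{2.2}$$
A particular $t_k\in[0,1)$ is prescribed in [10], but our results hold for every choice in this interval. We also consider the variant
$$w_k=\Big(\lambda^2\|d_{k-1}\|^2\|g_k\|^2+\max\{-d_{k-1}^Tg_{k-1},\|g_{k-1}\|^2\}^2\Big)^{1/2}.\tag{2.3}$$

*Remark 2.1.* By [10, Lemmas 2.2 and 2.5], the direction (2.1)-(2.2) satisfies (1.3). By [10, Theorem 2.6], Wolfe steps give $g_k\to0$ if the initial level set is bounded and $g$ is Lipschitz near it. Those proofs use (2.2) only through $w_k\ge\lambda\|d_{k-1}\|\|g_k\|$, so they apply to (2.3) as well.

We use the strong Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\theta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{2.4}$$
and make the following assumptions.

**Assumption 2.2.** *The run is infinite, $g_k\ne0$, and $x_k\to x^*$ with $g(x^*)=0$. The function $f$ is $C^2$ near $x^*$, and $A=\nabla^2f(x^*)$ satisfies $\mu I\preceq A\preceq LI$, where $\mu>0$ and $\kappa=L/\mu$.*

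**Assumption 2.3.** *We have $0<\lambda\le1$, and the steps satisfy (2.4) with $0<\theta<\sigma\le c_0\lambda^2$. Here $c_0\le1/8$ is a sufficiently small absolute constant.*

By Remark 2.1, Assumption 2.2 holds for every nonterminating Wolfe run on a strongly convex $C^2$ function. From now on, $c$, $C$ and the constants in $O(\sigma)$ are absolute. Put
$$v_k=\frac{d_k}{\|g_k\|^2},\qquad \tau_k=\|g_k\|\|v_{k-1}\|,\qquad 
s_k=\begin{cases}\min\{1,(\lambda\tau_k)^{-1}\}&\text{for (2.2)},\\ (1+\lambda^2\tau_k^2)^{-1/2}&\text{for (2.3)}.\end{cases}$$
The number $s_k\in(0,1]$ measures the damping caused by the safeguard.

**Lemma 2.4.** *Under Assumptions 2.2 and 2.3,*
$$g_k^Tv_{k-1}=O(\sigma),\qquad g_k^Tv_k=-1+O(\sigma),\qquad \|g_k\|\|v_k\|\le C/\lambda.\tag{2.5}$$
*Moreover, there are $\xi_k,\psi_k=1+O(\sigma)$ such that*
$$v_k=(1+O(\sigma))s_kv_{k-1}-\xi_k\frac{g_k}{\|g_k\|^2},\tag{2.6}$$
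$$g_{k+1}=g_k+\psi_k\frac{Av_k}{v_k^TAv_k}+o(1/\|v_k\|)\qquad(k\to\infty).\tag{2.7}$$

*Proof.* Since $w_k\ge-d_{k-1}^Tg_{k-1}$, condition (2.4) gives $|r_k|\le\sigma$. By (2.1),
$$g_k^Tv_k=-1-t_kr_k+r_k(1-r_k)=-1+O(\sigma).$$
Then (2.4) gives $g_{k+1}^Tv_k=O(\sigma)$. Also $-d_{k-1}^Tg_{k-1}=(1+O(\sigma))\|g_{k-1}\|^2$, so $w_k=(1+O(\sigma))\|g_{k-1}\|^2/s_k$. Dividing (2.1) by $\|g_k\|^2$ yields (2.6), and $s_k\tau_k\le1/\lambda$ completes (2.5).

For large $k$ we have $g_{k+1}-g_k=A_k(x_{k+1}-x_k)$, where $A_k$ is an averaged Hessian and $A_k\to A$. Hence $g_{k+1}-g_k=\psi_kA_kv_k/(v_k^TA_kv_k)$ with $\psi_k=(g_{k+1}-g_k)^Tv_k=1+O(\sigma)$. This implies (2.7). □

Next, for a pair of vectors $(g,v)$, define
$$X=\mu\,(g^TA^{-1}g)\|v\|^2,\quad U=\mu\,g^TA^{-1}v,\quad Y=\frac{\|g\|^2\,v^TAv}{L},\quad V=\frac{g^TAv}{L}.$$
A subscript $k$ denotes the value at $(g_k,v_{k-1})$. For linear CG, $X_k+U_k$ and $Y_k-V_k$ vanish by identities of Hestenes and Stiefel [14]. We show that both are almost conserved by an undamped step, whatever their values, and that damping contracts their positive parts. Conserved quantities of a similar kind occur in the discrete systems of Moser and Veselov [16].

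The Cauchy-Schwarz inequality gives $U^2\le X$ and $V^2\le Y$. Hence, for $P,Q\ge1$,
$$X+U\le P\ \Rightarrow\ X\le3P,\qquad Y-V\le Q\ \Rightarrow\ Y\le3Q.\tag{2.8}$$
Set
$$P_k=\max\{1,X_k+U_k\},\qquad Q_k=\max\{1,Y_k-V_k\},\qquad E_k=g_k^TA^{-1}g_k,$$
$$\eta_k=\log\frac{E_{k-1}}{E_k},\qquad \delta_k=\log\frac1{s_k},\qquad \ell_k=\log\Big(1+\frac1{s_k^2\tau_k^2}\Big).$$

**Lemma 2.5.** *Under Assumptions 2.2 and 2.3, for all large $k$,*
$$P_{k+1}\le(1+C\sigma)\max\{1,s_kP_k\},\qquad Q_{k+1}\le(1+C\sigma)\max\{1,s_kQ_k\},\tag{2.9}$$
$$\log\frac{\|v_k\|^2}{\|v_{k-1}\|^2}=\ell_k-2\delta_k+O(\sigma),\tag{2.10}$$
$$\eta_k\ge\log\Big(1+\frac{\tau_k^2}{6\kappa X_kQ_k}\Big).\tag{2.11}$$

*Proof.* Let $P=\max\{1,s_kP_k\}$ and $Q=\max\{1,s_kQ_k\}$. We pass from $(g_k,v_{k-1})$ to $(g_{k+1},v_k)$ in three stages.

First, replace $v$ by $s_kv$. The new values of $X+U$ and $Y-V$ are
$$s_k^2X_k+s_kU_k\le s_k(X_k+U_k)\le P,\qquad s_k^2Y_k-s_kV_k\le s_k(Y_k-V_k)\le Q.$$
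By (2.8), the further factor $1+O(\sigma)$ in (2.6) changes them by $O(\sigma)P$ and $O(\sigma)Q$. Denote the four quantities at this point by $X,U,Y,V$, and note that $|V|\le CQ$.

Second, subtract $\xi_kg_k/\|g_k\|^2$ from $v$. Put
$$a=\frac{\mu E_k}{\|g_k\|^2}\le1,\qquad b=\frac{g_k^TAg_k}{L\|g_k\|^2}\le1.$$
Using (2.5), the new values are
$$X'=X+(1+O(\sigma))a,\quad U'=U-\xi_ka,\quad Y'=Y-2\xi_kV+\xi_k^2b,\quad V'=V-\xi_kb.$$
Thus $X'+U'=X+U+O(\sigma)$ and $Y'+V'=Y-V+O(\sigma)Q$.

Third, add $\psi_kAv_k/q_k$ to $g$, where $q_k=v_k^TAv_k$. This lowers $g^TA^{-1}g$ by
$$-\psi_k(\psi_k+2g_k^Tv_k)/q_k=(1+O(\sigma))/q_k.$$
With $a'=\mu\|v_k\|^2/q_k\le1$ and $b'=\|Av_k\|^2/(Lq_k)\le1$, we get
$$X''=X'-(1+O(\sigma))a',\quad U''=U'+\psi_ka',\quad Y''=Y'+2\psi_kV'+\psi_k^2b',\quad V''=V'+\psi_kb'.$$
Thus $X''+U''=X'+U'+O(\sigma)$ and $Y''-V''=Y'+V'+O(\sigma)Q$.

The four quantities are polynomials in $\|v_k\|g$ and $v_k/\|v_k\|$, which stay bounded along the run. The remainder in (2.7) therefore changes them by $o(1)$, which is eventually less than $\sigma$. This proves (2.9).

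Since $\|v_k\|^2/q_k\ge1/L$, the same observation gives $E_k-E_{k+1}\ge1/(2q_k)$ for large $k$. Now $E_kq_{k-1}=\kappa X_kY_k/\tau_k^2$ and $Y_k\le3Q_k$, so (2.11) follows.

Finally, square (2.6), as in the classical analysis of FR [3]. By (2.5),
$$\|v_k\|^2=(1+O(\sigma))(s_k^2+\tau_k^{-2})\|v_{k-1}\|^2,$$
which is (2.10). □

**Theorem 2.6.** *Let Assumptions 2.2 and 2.3 hold. The algorithm (1.2), (2.1) satisfies*
$$\rho\le\exp\Big(-\frac{c}{\lambda^{-2}+\lambda\kappa}\Big)\quad\text{with (2.2)},\qquad 
\rho\le\exp\Big(-\frac{c}{\sqrt\kappa+\lambda\kappa}\Big)\quad\text{with (2.3)},$$
*where $c>0$ is an absolute constant.*

*Proof.* Let Lemma 2.5 hold for $k\ge k_0$. All sums below run over $k_0\le k<K$. Put
$$S=\eta_{k_0}+\dots+\eta_K=\log(E_{k_0-1}/E_K).$$
We write $\mathcal E$ for any bound of the form $C\sigma K+C'$, where $C'$ may depend on the run but not on $K$.

*Step 1.* Put $\bar\delta_k=\min\{\delta_k,\log(P_kQ_k)\}$ and $\Delta_k=\max\{0,\log(Q_k/Q_{k+1})\}$. By (2.9),
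$$\log P_{k+1}\le\log P_k-\min\{\delta_k,\log P_k\}+C\sigma,$$
and likewise for $Q_k$. Both logarithms are nonnegative and rise by at most $C\sigma$ per step. Summing gives
$$\sum\bar\delta_k\le\mathcal E,\qquad \sum\Delta_k\le\mathcal E,\qquad \log(P_KQ_K)\le\mathcal E.\tag{2.12}$$

*Step 2.* For either safeguard, $e^{2\delta_k}\le1+\lambda^2\tau_k^2$. Using $X_k\le3P_k$, (2.11) and $\log(1+ax)\le(1+a)\log(1+x)$ for $a,x\ge0$, we obtain
$$2(\delta_k-\bar\delta_k)\le\log\Big(1+\frac{\lambda^2\tau_k^2}{P_kQ_k}\Big)\le(1+18\lambda^2\kappa)\eta_k.$$
By (2.5), $E_k\|v_k\|^2$ is bounded. Summing (2.10) therefore yields
$$\sum\ell_k\le S+2\sum\delta_k+\mathcal E\le(2+18\lambda^2\kappa)S+\mathcal E.\tag{2.13}$$

*Step 3.* Let $\Lambda=\min\{\sqrt\kappa,1/\lambda\}\ge1$. Divide the indices into three sets:
$$I_1=\{\tau_k^2<\Lambda\},\qquad I_2=\{\tau_k^2\ge\Lambda,\ X_kQ_k\le6\},\qquad I_3=\{\tau_k^2\ge\Lambda,\ X_kQ_k>6\}.$$
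On $I_1$ we have $\ell_k\ge1/(2\Lambda)$. On $I_2$, (2.11) gives $\eta_k\ge\Lambda/(72\kappa)$. Hence, by (2.13),
$$|I_1|+|I_2|\le C(\sqrt\kappa+\lambda\kappa)S+\lambda^{-1}\mathcal E.\tag{2.14}$$

*Step 4.* Consider (2.3) first. On $I_3$ we have $\delta_k\ge\lambda^2/4$ and $P_kQ_k>2$, so $\bar\delta_k\ge\lambda^2/4$. By (2.12),
$$|I_3|\le\lambda^{-2}\mathcal E.\tag{2.15}$$

For (2.2), put $H_k=\max\{0,\log(X_kQ_k/3)\}$, so that $H_k\le\log(P_kQ_k)$. We claim that
$$H_{k+1}-H_k\ge\tfrac12\lambda^2\,\mathbf 1_{k\in I_3}-2\bar\delta_k-\eta_{k+1}-\Delta_k-C\sigma.\tag{2.16}$$
There are three cases.

- If $H_k=0$, then $k\notin I_3$ and the left side is nonnegative.
- If $\bar\delta_k=\log(P_kQ_k)$, the left side is at least $-H_k\ge H_k-2\bar\delta_k$. Moreover, $H_k\ge\log2>\lambda^2/2$ on $I_3$.
- If $H_k>0$ and $\bar\delta_k=\delta_k$, the left side is at least $\log(X_{k+1}/X_k)-\Delta_k$. By (2.10), $\log(X_{k+1}/X_k)=\ell_k-2\delta_k-\eta_{k+1}+O(\sigma)$. Also $\ell_k\ge\log(1+\lambda^2)\ge\lambda^2/2$.

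Summing (2.16) and using (2.12), we find
$$|I_3|\le2\lambda^{-2}S+\lambda^{-2}\mathcal E.\tag{2.17}$$

*Step 5.* Let $T=\lambda^{-2}+\lambda\kappa$ for (2.2) and $T=\sqrt\kappa+\lambda\kappa$ for (2.3). In both cases $\sqrt\kappa\le T$. By (2.14), (2.15) and (2.17),
$$K-k_0\le CTS+Cc_0K+\lambda^{-2}C'.$$
If $Cc_0\le1/2$, then $\liminf_{K\to\infty}S/K\ge1/(2CT)$. Since $\|x_K-x^*\|^2/E_K$ is bounded, the theorem follows. □

## 3. WORST-CASE EXAMPLES

In this section we show that the first bound of Theorem 2.6 is sharp. We use (2.2) with exact line searches. Then $r_k=0$, $g_k^Tv_k=-1$, and
$$\frac{d_k}{\|g_k\|}=\hat\tau_k\frac{d_{k-1}}{\|d_{k-1}\|}-\frac{g_k}{\|g_k\|},\qquad \hat\tau_k=\min\{\tau_k,1/\lambda\}.\tag{3.1}$$
So $\hat\tau_k$ is the tangent of the angle between $d_k$ and $-g_k$, and $\|g_k\|\|v_k\|=(1+\hat\tau_k^2)^{1/2}$.

The term $\lambda^{-2}$ comes from the behavior found by Powell [18]. We check that it can arise from the standard start $d_0=-g_0$.

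**Proposition 3.1.** *For $0<\lambda\le1$ there is a strongly convex $f\in C^\infty(\mathbb R^2)$, with Lipschitz gradient and with $\nabla^2f(x^*)$ a multiple of $I$, on which a run with exact line searches has $\rho=(1+\lambda^2)^{-1/2}$. Its steps satisfy (2.4) whenever $\theta\le1/8$.*

*Proof.* Let $D=12/\lambda$. Take a smooth convex function $\zeta$ with bounded second derivative, vanishing on $(-\infty,D]$ and with $\zeta'>0$ on $(D,\infty)$. Put
$$f(x)=\tfrac12\|x\|^2+D\sqrt{1+\|x\|^2}+b\,\zeta(x^{(1)}),\qquad x_0=\sqrt2\,(D,D).$$
On $\|x\|\le D$ the gradient is $\gamma(\|x\|)x$, where $\gamma(r)=1+D/\sqrt{1+r^2}$ is decreasing.

Choose $b>0$ so that $g_0$ makes the angle $\pi/12$ with the first axis, and hence $\pi/6$ with $x_0$. Then
$$\|g_0\|=\frac{\sqrt2\,D\gamma(2D)}{\sin(\pi/12)}<6D\gamma(2D).$$
The first search line passes at distance $D$ from the origin. On this line and on all later ones, the minimizer is the point nearest to the origin. In particular $\|x_1\|=D$ and $\tau_1=\|g_1\|/\|g_0\|>1/6$. For $k\ge1$,
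$$\frac{\|x_{k+1}\|}{\|x_k\|}=\frac{\hat\tau_k}{\sqrt{1+\hat\tau_k^2}},\qquad \tau_{k+1}=\hat\tau_k\frac{\gamma(\|x_{k+1}\|)}{\gamma(\|x_k\|)}.$$
Thus $x_k\to0$ and $\hat\tau_k=\min\{1/\lambda,\ \tau_1\gamma(\|x_k\|)/\gamma(D)\}$. Since $\tau_1\gamma(0)/\gamma(D)>(1+D)/12>1/\lambda$, eventually $\hat\tau_k=1/\lambda$. This gives the stated $\rho$.

Each step lowers $f$ by at least $\frac12\gamma(\|x_k\|)\|x_{k+1}-x_k\|^2$. For $k\ge1$ this is half of $-\alpha_kg_k^Td_k$. For $k=0$ it is at least $\sqrt3/12>1/8$ times that quantity. □

Without the safeguard, the same computation gives $\lim\tau_k>1/\lambda$. As $\lambda$ is arbitrary, FR and CD can have $\rho$ arbitrarily close to $1$ while $\kappa=1$.

The term $\lambda\kappa$ is harder to attain. We construct a quadratic on which the search directions move back and forth along a path on the unit sphere, with the safeguard acting only at its ends.

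Let $e_0,\dots,e_N$ be unit vectors, and let $\phi_i\in(0,\pi/2)$ be the angle between $e_{i-1}$ and $e_i$. Let $n_i^\pm$ be the normalized component of $e_{i\pm1}$ orthogonal to $e_i$.

**Lemma 3.2.** *Let $A$ be symmetric positive definite and $0<s\le1$. Suppose that $\cot\phi_i\le\cot\phi_1=\cot\phi_N=1/\lambda$ for all $i$, and that*
$$e_i-\frac{Ae_i}{e_i^TAe_i}=\begin{cases}(1+s^{-1})\lambda^{-1}n_0^+,&i=0,\\ \cot\phi_i\;n_i^-+\cot\phi_{i+1}\;n_i^+,&0<i<N,\\ (1+s^{-1})\lambda^{-1}n_N^-,&i=N.\end{cases}\tag{3.2}$$
*Then the run on $\frac12x^TAx$ from $x_0=-A^{-1}e_0$, with exact line searches, has $\rho^N=s^{-1}\prod_{i=1}^N\cos\phi_i$.*

*Proof.* If $d_k$ points along $e_i$, then
$$\|v_k\|g_{k+1}=\|v_k\|g_k+\frac{Ae_i}{e_i^TAe_i},\tag{3.3}$$
and this vector has norm $\tau_{k+1}$. For $k=0$ it equals $-(1+s^{-1})\lambda^{-1}n_0^+$. By (3.1), $d_1$ points along $\lambda^{-1}e_0+n_0^+$, that is, along $e_1$.

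Suppose $d_{k-1}$ and $d_k$ point along $e_{i-1}$ and $e_i$. The gradient $g_k$ lies in their span, is orthogonal to $e_{i-1}$, and satisfies $g_k^Tv_k=-1$. Hence
$$\|v_k\|g_k=-e_i+\cot\phi_i\;n_i^-.$$
If $i<N$, the vector (3.3) equals $-\cot\phi_{i+1}\,n_i^+$. Then $s_{k+1}=1$, and $d_{k+1}$ points along $e_{i+1}$. If $i=N$, it equals $-(s\lambda)^{-1}n_N^-$. Then $s_{k+1}=s$, and $d_{k+1}$ points along $e_{N-1}$.

The hypotheses are unchanged when the path is reversed, so the directions sweep it back and forth forever. We have $\|v_k\|/\|v_{k-1}\|=s_k(1+\hat\tau_k^{-2})^{1/2}$. Each sweep after the first therefore multiplies $\|v_k\|$ by $s/\prod\cos\phi_i$. Since $\|g_k\|\|v_k\|$ is bounded above and away from zero, the result follows. □

To solve (3.2), let $A$ be a symmetric positive definite tridiagonal matrix indexed by $0,\dots,N$, where $N\ge1$, with
$$A_{i-1,i}=-b_i<0,\qquad A_{ij}=A_{N-i,N-j}.$$
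We recall two standard facts about such matrices [13].

- The eigenvalues $z_0<\dots<z_N$ are simple. The unit eigenvectors satisfy $u_j(0)\ne0$ and $u_j(N-i)=(-1)^ju_j(i)$.
- The inverse has entries $l_i^-l_j^+$ for $i\le j$, where $l_i^\pm>0$ and $b_i(l_i^-l_{i-1}^+-l_{i-1}^-l_i^+)=1$.

Let $\epsilon_i$ be the coordinate vectors, let $\epsilon_\pm=(\epsilon_0\pm\epsilon_N)/\sqrt2$, and put
$$m_\pm(z)=\epsilon_\pm^T(A-zI)^{-1}\epsilon_\pm.$$
The poles of $m_+$ are the $z_j$ with even $j$, and those of $m_-$ are the $z_j$ with odd $j$. Define $\chi_j=-m_-(z_j)$ for even $j$ and $\chi_j=-m_+(z_j)$ for odd $j$. For $h>0$, put
$$G=(A+h\epsilon_0\epsilon_0^T+h\epsilon_N\epsilon_N^T)^{-1},\qquad p=hG_{00}.$$
The next proof builds on the classical observation that such an $A$ is determined by its eigenvalues [7].

**Lemma 3.3.** *Suppose that*

*(a) $\chi_j\ge1/(2z_j)$ for $1\le j\le N$;*

*(b) $h\le z_1/2$ and $1/2\le p<2/3$;*

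*(c) $b_iG_{i-1,i}\le b_1G_{01}=\lambda^{-2}$ for $1\le i\le N$.*

*Then some run on $\frac12x^TAx$ with exact line searches has $\rho^N=hG_{0N}/(1-p)$.*

*Proof.* We first find a matrix $\Gamma$ that commutes with $A$ and has the same tridiagonal part as $G$. By Cramer's rule,
$$m_+(z)-m_-(z)=\frac{\varkappa}{\prod_j(z_j-z)},\qquad \varkappa=2\prod_ib_i.\tag{3.4}$$
Partial fractions and the normalization $m_\pm(z)\sim-1/z$ at infinity express $\varkappa$ and $m_\pm$ as smooth functions of $z_0,\dots,z_N$ alone.

Differentiate (3.4) with respect to $z_j$, and separate the even poles from the odd ones. For both $m=m_+$ and $m=m_-$, this gives
$$\frac{\partial m(z)}{\partial z_j}=\frac{\partial\log\varkappa}{\partial z_j}\,m(z)-\frac{m(z)+\chi_j}{z_j-z}.$$
Indeed, the two right sides have the correct difference and vanish at infinity, and each has poles only of the correct parity. Comparing coefficients of $1/z$ shows that $\partial\log\varkappa/\partial z_j=\chi_j$.

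Now
$$\log\det G^{-1}=\sum_j\log z_j+\sum_\pm\log(1+hm_\pm(0)),\qquad \sum_\pm\frac{hm_\pm(0)}{1+hm_\pm(0)}=2p.$$
Hence the derivative $F_j=\partial\log\det G^{-1}/\partial z_j$ satisfies
$$z_jF_j=1-2p+2p\chi_j(z_j-\nu),\qquad \nu=h(1-p)/p.\tag{3.5}$$

Put $\Gamma=\sum_jF_ju_ju_j^T$. Perturb $A$ in the direction of a symmetric tridiagonal matrix $Z$ with $Z_{ij}=Z_{N-i,N-j}$. The derivative of $z_j$ is $u_j^TZu_j$, so the chain rule gives $\operatorname{tr}(GZ)=\operatorname{tr}(\Gamma Z)$. Taking $Z$ to be the tridiagonal part of $G-\Gamma$, we obtain
$$\Gamma_{ij}=G_{ij}\qquad(|i-j|\le1).\tag{3.6}$$

Next we show that $\Gamma$ is positive definite. By (b), $\nu\le h\le z_1/2$. So (a) and (3.5) give $z_jF_j\ge1-3p/2>0$ for $j\ge1$. By (3.6), $(A\Gamma)_{00}=(AG)_{00}=1-p=\nu G_{00}$. Therefore
$$\sum_j(z_1-z_j)F_ju_j(0)^2=(z_1-\nu)G_{00}>0.$$
The terms with $j\ge1$ are nonpositive, so $F_0>0$.

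Define the unit vectors $e_i=\Gamma^{1/2}\epsilon_i/\sqrt{G_{ii}}$. The second standard fact, applied to $G^{-1}$, gives $G_{i-1,i-1}G_{ii}-G_{i-1,i}^2=G_{i-1,i}/b_i$. Together with (3.6), it also gives
$$\cot\phi_i=\sqrt{b_iG_{i-1,i}}=b_i\sqrt{G_{i-1,i-1}G_{ii}}\,\sin\phi_i,\qquad \prod_{i=1}^N\cos\phi_i=\frac{G_{0N}}{G_{00}}.$$
Since $A$ commutes with $\Gamma^{1/2}$,
$$\sqrt{G_{ii}}\,Ae_i=A_{ii}\sqrt{G_{ii}}\,e_i-b_i\sqrt{G_{i-1,i-1}}\,e_{i-1}-b_{i+1}\sqrt{G_{i+1,i+1}}\,e_{i+1}.$$
Splitting this into components along and orthogonal to $e_i$ yields
$$G_{ii}Ae_i=(AG)_{ii}\,e_i-\cot\phi_i\;n_i^--\cot\phi_{i+1}\;n_i^+,$$
where missing neighbors are omitted. The number $(AG)_{ii}$ equals $1$ for $0<i<N$ and $1-p$ at the ends. So (3.2) holds with $s=(1-p)/p\in(0,1]$, and (c) supplies the conditions on the angles. Lemma 3.2 completes the proof. □

We now choose $A$. Fix an integer $R\ge2$, and put $N=R^2$ and
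$$a_i=\min\{i,\ R,\ N+1-i\}\qquad(0\le i\le N+1).$$
Let $M$ be diagonal, with $M_0=M_N=16$ and $M_i=1/(a_ia_{i+1})$ for $0<i<N$. Let $B$ be the symmetric matrix with $y^TBy=\sum_{i=1}^N(y_i-y_{i-1})^2/a_i^2$. For $\mu>0$, set
$$A=M^{-1/2}BM^{-1/2}+\mu I.\tag{3.7}$$
Direct summation gives
$$\sum_iM_i\le35,\qquad N^2/2\le\sum_ia_i^2\le N^2.\tag{3.8}$$

**Lemma 3.4.** *The matrix (3.7) has $z_0=\mu$, $z_1\ge1/(36N^2)$ and $z_N<4+\mu$. It satisfies condition (a) of Lemma 3.3.*

*Proof.* The kernel of $B$ consists of the constant vectors, so $z_0=\mu$. Fix $j\ge1$ and put $t=z_j-\mu$. A nonzero solution of $By=tMy$ changes sign. By the Cauchy-Schwarz inequality and (3.8), $\max_i y_i^2\le N^2y^TBy$. Hence $t\ge1/(36N^2)$.

Let $y$ be any solution of rows $1,\dots,N-1$ of $By=tMy$. Define
$$\omega_0=-ty_0,\qquad \omega_i=(y_{i-1}-y_i)/a_i\quad(1\le i\le N),\qquad \omega_{N+1}=ty_N.$$
Then $ty_i=a_i\omega_{i+1}-a_{i+1}\omega_i$ for $0\le i\le N$. Subtracting consecutive equations gives
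$$t\omega_i=-\omega_{i-1}+\big(2-R^{-1}\mathbf 1_{i\in\{R,\,N+1-R\}}\big)\omega_i-\omega_{i+1}\qquad(1\le i\le N).\tag{3.9}$$
The map $y\mapsto\omega$ is a bijection between the two-dimensional solution spaces. It exchanges solutions that are symmetric and antisymmetric about the midpoint. Moreover,
$$((B-tM)y)_0=\omega_1+16\omega_0.\tag{3.10}$$

For the eigenvector, $\omega_0=-\omega_1/16$, $\omega_{N+1}=-\omega_N/16$ and $\omega_1\ne0$. Multiplying (3.9) by $\omega_i$ and summing gives
$$t\sum_{i=1}^N\omega_i^2\le4\sum_{i=1}^N\omega_i^2-\tfrac{15}{16}(\omega_1^2+\omega_N^2).$$
Thus $t<4$, and we can write $t=2-2\cos\xi$ with $1/(6N)\le\xi<\pi$.

Let $\Omega$ be the complex solution of (3.9) that equals $e^{\mathrm i\xi(i-(N+1)/2)}$ for $R\le i\le N+1-R$. Then
$$\frac{\Omega_i}{\Omega_R}=e^{-\mathrm i(R-i)\xi}-\frac{\sin((R-i)\xi)}{R\sin\xi}\qquad(0\le i\le R),$$
and in particular $|\Omega_1|\le2$. We claim that
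$$|\Omega_1|<16|\Omega_0|.\tag{3.11}$$

- Let $\xi\le\pi/(2R)$. Then $|\Omega_0|\ge\sin R\xi\ge2R\xi/\pi$. The quotient $\sin((R-1)\xi)/\sin\xi$ is a sum of $R-1$ exponentials, each within $R\xi$ of $1$. So $|\Omega_1|\le1/R+2R\xi\le8R\xi\le4\pi|\Omega_0|$.
- Let $\pi/(2R)\le\xi\le\pi-\pi/(2R)$. Then $R\sin\xi\ge\sqrt2$, so $|\Omega_0|\ge1-1/\sqrt2>1/4$.
- Let $\xi=\pi-\xi'$ with $R\xi'\le\pi/2$. Then $|\Omega_0|=|e^{\mathrm iR\xi'}+\sin(R\xi')/(R\sin\xi')|\ge1$.

This proves (3.11).

The real and imaginary parts of $\Omega$ are the symmetric and antisymmetric solutions. One of them corresponds to the eigenvector and satisfies $|\omega_1|=16|\omega_0|$. By (3.11), the other, $\tilde\omega$, satisfies $|\tilde\omega_1|<16|\tilde\omega_0|$. Its preimage $\tilde y$ has the parity opposite to that of $u_j$. By (3.10),
$$(B-tM)\tilde y=(\tilde\omega_1+16\tilde\omega_0)(\epsilon_0\pm\epsilon_N).$$
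Consequently,
$$\chi_j=-\frac{16\tilde y_0}{\tilde\omega_1+16\tilde\omega_0}=\frac1t\cdot\frac{16\tilde\omega_0}{16\tilde\omega_0+\tilde\omega_1}>\frac1{2t}>\frac1{2z_j}.\qquad\square$$

**Theorem 3.5.** *Let $0<\lambda\le1$ and $\kappa\ge10^6\lambda^{-2}$. There is a strongly convex quadratic in at most $2/\lambda$ variables, with condition number at most $\kappa$, on which a run of (1.2), (2.1), (2.2) with exact line searches has*
$$\rho\ge\exp\big(-10^4/(\lambda\kappa)\big).$$

*Proof.* First let $\lambda\le1/12$. Use (3.7) with $R=\lfloor(3\lambda)^{-1/2}\rfloor\ge2$ and $\mu=5/\kappa$. Then
$$\frac1{7\lambda}\le N\le\frac1{3\lambda},$$
and the condition number is at most $\kappa$ by Lemma 3.4. It remains to verify (b) and (c) of Lemma 3.3.

For $H\in[\lambda^2/4,\lambda^2]$, put $h=H/16$ and
$$D_i=\mu M_i+H\mathbf 1_{i\in\{0,N\}},\qquad \Sigma=\sum_iD_i,\qquad \hat G=(B+\operatorname{diag}D_i)^{-1}=M^{-1/2}GM^{-1/2}.$$
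By (3.8), $2H\le\Sigma\le2H+\lambda^2/4$, so $\Sigma N^2\le1/4$. Let $y$ be column $l$ of $\hat G$. Its entries are positive, and summing rows of its defining equation gives
$$\sum_iD_iy_i=1,\qquad \frac{y_{i-1}-y_i}{a_i^2}=\sum_{j\ge i}D_jy_j-\mathbf 1_{l\ge i}.\tag{3.12}$$
Thus $|y_{i-1}-y_i|\le a_i^2$, so the entries of $y$ differ by at most $N^2$. They have weighted mean $1/\Sigma$. Hence
$$\frac3{4\Sigma}\le\hat G_{il}\le\frac5{4\Sigma}\qquad\text{for all }i,l.\tag{3.13}$$

By (3.13), $\hat G_{01}\ge\lambda^{-2}$ at $H=\lambda^2/4$ and $\hat G_{01}<\lambda^{-2}$ at $H=\lambda^2$. Fix $H$ with $\hat G_{01}=\lambda^{-2}$. We have $b_iG_{i-1,i}=\hat G_{i-1,i}/a_i^2$, where $a_1=a_N=1$ and $a_i\ge2$ for $1<i<N$. So (3.13) and symmetry give (c).

For (b), note that $h\le1/(144N^2)\le z_1/2$ and $p=H\hat G_{00}\le5/8$. Now take $l=0$. By (3.8), (3.12) and (3.13),
$$y_0-y_N\ge\tfrac12HN^2y_N,\qquad \sum_iM_iy_i\le59y_N.$$
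Therefore
$$2p-1=H(y_0-y_N)-\mu\sum_iM_iy_i\ge\Big(\frac{\lambda^2}{1568}-\frac{295}\kappa\Big)y_N>0.$$
Lemma 3.3 now provides a run with
$$\rho^{-N}=\frac{1-Hy_0}{Hy_N}=1+\frac{\mu\sum_iM_iy_i}{Hy_N}\le1+\frac{1180}{\lambda^2\kappa}.$$
Since $N\ge1/(7\lambda)$, we get $\log(1/\rho)\le8260/(\lambda\kappa)$.

Now let $\lambda>1/12$. Apply Lemma 3.2 with $N=1$, $A=\operatorname{diag}(1,\kappa)$, $\phi=\arctan\lambda$ and $e_0,e_1=(\cos\frac\phi2,\pm\sin\frac\phi2)$. Put $q=\tan\frac\phi2\ge\lambda/3$. Equation (3.2) becomes $(1+s^{-1})\cot\phi=(\kappa-1)q/(1+\kappa q^2)$, that is,
$$\frac{\cos\phi}{s}=\frac{\kappa q^2-1}{\kappa q^2+1}.$$
Since $\kappa q^4\ge1$, this defines an $s\in(0,1]$. Hence $\log(1/\rho)\le4/(\kappa q^2)\le432/(\lambda\kappa)$. □

We can now state the main result.

**Theorem 3.6.** *For $0<\lambda\le1$ and $\kappa\ge1$, let $T(\lambda,\kappa)$ be the supremum of $1/\log(1/\rho)$ over all dimensions, functions and runs of (1.2), (2.1), (2.2) that satisfy Assumptions 2.2 and 2.3. There are absolute constants $c,C>0$ such that*
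$$c\,(\lambda^{-2}+\lambda\kappa)\le T(\lambda,\kappa)\le C\,(\lambda^{-2}+\lambda\kappa).$$
*The lower bound already holds for $C^\infty$ strongly convex functions with exact line searches. In particular, $\inf_{0<\lambda\le1}T(\lambda,\kappa)$ has exact order $\kappa^{2/3}$, and $\lambda=\kappa^{-1/3}$ attains this order.*

*Proof.* The upper bound is Theorem 2.6. Proposition 3.1 gives $T\ge2\lambda^{-2}$. This suffices when $\kappa<10^6\lambda^{-2}$, because then $\lambda\kappa<10^6\lambda^{-2}$. Otherwise Theorem 3.5 also gives $T\ge10^{-4}\lambda\kappa$, since exact steps on a quadratic satisfy (2.4). Finally, $\lambda^{-2}+\lambda\kappa$ is at least $\kappa^{2/3}$, and it equals $2\kappa^{2/3}$ at $\lambda=\kappa^{-1/3}$. □

## 4. CONCLUSIONS

The local complexity of the FR-CD algorithm of [10] has been determined up to absolute constants, for nondegenerate minimizers, $0<\lambda\le1$ and $\sigma\le c_0\lambda^2$. A small $\lambda$ allows a nearly orthogonal direction to persist, which costs order $\lambda^{-2}$ iterations per digit. A large $\lambda$ discards useful information, which costs order $\lambda\kappa$. The best balance is $\kappa^{2/3}$. The safeguard (2.3) keeps the global convergence result of [10] and, under the same assumptions, needs $O(\sqrt\kappa)$ iterations per digit for every $\lambda\le\kappa^{-1/2}$.

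These bounds are asymptotic, and their constants have not been optimized. The upper bounds do not cover the looser line search used in the experiments of [10], where $\sigma=0.02$ and $\lambda=0.01$. The examples of Section 3 remain valid for those parameters.

## REFERENCES

1. A. B. Abubakar, P. Kumam, M. Malik, P. Chaipunya, A. H. Ibrahim, A Hybrid FR-DY Conjugate Gradient Algorithm for Unconstrained Optimization with Application in Portfolio Selection, *AIMS Mathematics*, **6**(6), (2021), 6506-6527.
2. H. Akaike, On a Successive Transformation of Probability Distribution and its Application to the Analysis of the Optimum Gradient Method, *Annals of the Institute of Statistical Mathematics*, **11**, (1959), 1-16.
3. M. Al-Baali, Descent Property and Global Convergence of the Fletcher-Reeves Method with Inexact Line Search, *IMA Journal of Numerical Analysis*, **5**(1), (1985), 121-124.
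4. A. I. Cohen, Rate of Convergence of Several Conjugate Gradient Algorithms, *SIAM Journal on Numerical Analysis*, **9**(2), (1972), 248-259.
5. H. Crowder, P. Wolfe, Linear Convergence of the Conjugate Gradient Method, *IBM Journal of Research and Development*, **16**, (1972), 431-433.
6. S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear Conjugate Gradient Methods: Worst-Case Convergence Rates via Computer-Assisted Analyses, arXiv:2301.01530, (2023).
7. C. de Boor, G. H. Golub, The Numerically Stable Reconstruction of a Jacobi Matrix from Spectral Data, *Linear Algebra and its Applications*, **21**, (1978), 245-260.
8. E. de Klerk, F. Glineur, A. B. Taylor, On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions, *Optimization Letters*, **11**(7), (2017), 1185-1199.
9. J. Deepho, A. B. Abubakar, M. Malik, I. K. Argyros, Solving Unconstrained Optimization Problems via Hybrid CD-DY Conjugate Gradient Methods with Applications, *Journal of Computational and Applied Mathematics*, **405**, (2022), 113823.
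10. J. Deepho, A. B. Abubakar, M. Malik, A. H. Ibrahim, A. I. Kiri, An Efficient FR-CD-Like Algorithm for Unconstrained Optimization, *Iranian Journal of Mathematical Sciences and Informatics*, (2026).
11. R. Fletcher, *Practical Methods of Optimization*, John Wiley & Sons, 2013.
12. R. Fletcher, C. M. Reeves, Function Minimization by Conjugate Gradients, *The Computer Journal*, **7**(2), (1964), 149-154.
13. F. R. Gantmacher, M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea Publishing, 2002.
14. M. R. Hestenes, E. Stiefel, Methods of Conjugate Gradients for Solving Linear Systems, *Journal of Research of the National Bureau of Standards*, **49**(6), (1952), 409-436.
15. S. Karimi, S. A. Vavasis, Nonlinear Conjugate Gradient for Smooth Convex Functions, *Mathematical Programming Computation*, **16**, (2024), 229-254.
16. J. Moser, A. P. Veselov, Discrete Versions of Some Classical Integrable Systems and Factorization of Matrix Polynomials, *Communications in Mathematical Physics*, **139**, (1991), 217-243.
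17. M. J. D. Powell, Some Convergence Properties of the Conjugate Gradient Method, *Mathematical Programming*, **11**, (1976), 42-49.
18. M. J. D. Powell, Restart Procedures for the Conjugate Gradient Method, *Mathematical Programming*, **12**, (1977), 241-254.
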